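# Doubly Exponential Traffic Bisimulations near Attracting Sampling Patterns of Uncertain Periodic Event-Triggered Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear periodic event-triggered controller (PETC) that switches to periodic sampling inside a Lyapunov sublevel set has a finite traffic bisimulation. Its size is at most exponential in $N$, the Lyapunov bound on the number of samples before the switch. We show that arbitrarily small model uncertainty can destroy this bound. We add a time-varying, norm-bounded, rank-one error to the feedback term of a loop of order $n\ge2$, and assume that the Lyapunov conditions persist. A finite bisimulation still exists, with at most $2^{n^{O(N)}}$ states. Suppose also that the nominal loop has an attracting periodic sampling pattern satisfying explicit nondegeneracy and observability conditions. Then, for every sufficiently small positive uncertainty bound, every bisimilar model has $2^{n^{\Omega(N)}}$ states as the sublevel set shrinks. In each dimension $n\ge2$, this happens for a loop whose nominal bisimulation has $O(N^2)$ states.

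## 1 Introduction

Event-triggered control [2] saves communication by sampling only when a condition on the state is met. In its periodic form, PETC [3], the condition is checked on a clock. The resulting traffic is irregular, so sharing a network between such loops requires a model of the inter-event times. Gleizer and Mazo [1] obtained an exact one. They considered a mixed scheme, MPETC, which becomes periodic once a Lyapunov function has decreased by a factor $r$. If this takes at most $N$ samples and there are $\bar k\geq2$ inter-event times, MPETC has a finite bisimulation with $O(\bar k^N)$ states. The construction assumes a perfectly known plant.

Related work falls into two groups. The first builds finite models. Traffic models that simulate the loop are given in [4], [5] and, for perturbed plants, in [6]. They are refined in [7], [8] to study average traffic and periodic patterns. Lyapunov sublevel sets also yield finite bisimulations of switched linear systems [9]. The second group asks how large a model must be. For Pfaffian dynamical systems, [10] proves a singly exponential bound on bisimulation size and gives a family attaining it. Rate-distortion bounds on the size of abstractions of a prescribed accuracy appear in [11]. Neither determines what uncertainty does to the model of [1].

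This paper asks how far that model can be made robust. Finiteness carries over, but the size becomes doubly exponential in $N$. The lower bound does not require a specially built plant or a large uncertainty. It holds for **every** robustly contracting loop of order $n\ge2$ that has a nondegenerate, observable, attracting sampling pattern (Assumptions 1–3), and for **every** sufficiently small positive bound on the rank-one uncertainty. Only inter-event times are observed. Near such a pattern the traffic is as simple as it can be: the uncertainty affects nothing observable except the moment of the switch.

The proof has two parts. First, we show that the branching structure of the switching time determines a distant state up to a vanishing relative error. Second, we show that one more sample improves a resolution $\delta$ to $O(\delta^n)$ at most states. The second part resembles the doubly exponential growth of iterated point-line configurations [12]. Its proof borrows Roth's comparison of thin and thick strips [13], related to the high-low method of [14]; see [15] for an account of both.

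The result is asymptotic in $r$ and concerns bisimulation. A model that only simulates the uncertain loop and has the same traces remains singly exponential.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L^1$ norm and $\operatorname{vol}$ for Lebesgue measure. Row vectors are identified with linear functions. Homogeneous means positively homogeneous of degree one, and cones exclude the origin. The constant $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Periodic event-triggered control

Consider the sample-and-hold loop

$$\dot\xi(t)=A\xi(t)+(BK+w_ic)\,\xi(t_i),\qquad t\in[t_i,t_{i+1}),\qquad |w_i|\le\varepsilon. \tag{1}$$

Here $\xi(t),w_i\in\mathbb R^n$, and $c$ is a fixed row vector. The error $w_i$ may change arbitrarily at each sample. If $c$ is a row of $K$, then $w_i$ is an error in the corresponding column of $B$. The nominal loop has $\varepsilon=0$.

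For a checking period $h$, put

$$\Gamma(k)=\int_0^{kh}\mathrm e^{As}\,ds,\qquad M(k)=\mathrm e^{Akh}+\Gamma(k)BK,\qquad M(k,w)=M(k)+\Gamma(k)wc.$$

The state $kh$ time units after a sample $x$ is $M(k,w)x$. Given a symmetric triggering matrix $Q$, the inter-event time is $h\kappa(x,w)$, where

$$\kappa(x,w)=\min\{k\in\{1,\dots,\bar k\}:\Theta_k(x,w)>0\text{ or }k=\bar k\},$$

$$\Theta_k(x,w)=\begin{bmatrix}M(k,w)x\\x\end{bmatrix}^{\mathsf T}Q\begin{bmatrix}M(k,w)x\\x\end{bmatrix}.$$

### 2.2 Transition systems

We follow [16], but place outputs on edges, because the inter-event time depends on $w$. For $\varepsilon=0$ this gives the same notion of bisimilarity as in [1].

**Definition 1.** A *transition system* consists of states, initial states and labelled edges. A *trace* is the label sequence of an infinite path from an initial state. A relation between the states of two systems is a *simulation* if:

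1. every initial state of the first system is related to an initial state of the second;
2. for related states $x,y$, every edge $x\to x'$ is matched by an edge $y\to y'$ with the same label and with $x',y'$ related.

It is a *bisimulation* if its inverse is also a simulation.

Write $x\sim y$ when two states of one system are bisimilar. The quotient by $\sim$ is bisimilar to the system. If all states are initial, no bisimilar system is smaller than this quotient, since two states related to the same abstract state are bisimilar.

## 3 Problem formulation

Fix $V(x)=x^{\mathsf T}Px$ with $P\succ0$, and a period $h_{\mathrm P}>0$. Put $M_{\mathrm P}(w)=M(h_{\mathrm P}/h,w)$. The first two assumptions are robust versions of those in [1]. They are required for some $\bar\varepsilon>0$, and throughout $\varepsilon\le\bar\varepsilon$.

**Assumption 1.** There is $a\in(0,1)$ such that $V(M(\kappa(x,w),w)x)\le aV(x)$ for all $x$ and all $|w|\le\bar\varepsilon$.

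**Assumption 2.** $V(M_{\mathrm P}(w)x)\le V(x)$ for all $x$ and all $|w|\le\bar\varepsilon$.

By homogeneity, we may scale the periodic region and the working set to

$$\mathcal X_{\mathrm P}=\{V\le1\},\qquad \mathcal X=\{V\le1/r\},\qquad 0<r<1.$$

The MPETC traffic model $\mathcal S(\varepsilon,r)$ has state set $\mathcal X$, with all states initial. For each $|w|\le\varepsilon$, it has the edges

$$x\xrightarrow{\,h\kappa(x,w)\,}M(\kappa(x,w),w)x\quad(x\notin\mathcal X_{\mathrm P}),\qquad\qquad x\xrightarrow{\,h_{\mathrm P}\,}M_{\mathrm P}(w)x\quad(x\in\mathcal X_{\mathrm P}).$$

These rules define edges on all of $\mathbb R^n$ and leave $\mathcal X$ invariant. Hence $\sim$ is an equivalence relation on $\mathbb R^n$ that does not depend on $r$. Every run from $\mathcal X$ is in $\mathcal X_{\mathrm P}$ after $N=\lceil\log_a r\rceil$ samples.

The lower bound needs one more assumption, which concerns the nominal loop. For a sequence $k_1,\dots,k_m\in\{1,\dots,\bar k\}$, extended periodically, write

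$$M_i=M(k_i),\qquad\Gamma_i=\Gamma(k_i),\qquad\Phi_i=M_i\cdots M_1,\qquad\Phi_0=I.$$

**Assumption 3 (Attracting pattern).** There is such a sequence with the following properties.

1. $\Phi_m$ has an algebraically simple real eigenvalue $\lambda$ whose modulus exceeds that of every other eigenvalue. Let $v$ be an eigenvector for $\lambda$, and put $v_i=\Phi_iv$.
2. $\Theta_k(v_{i-1},0)<0$ for $1\le k<k_i$, and $\Theta_{k_i}(v_{i-1},0)>0$ unless $k_i=\bar k$.
3. For all $i$, the matrices $M_i,\Gamma_i$ are invertible, $cv_i\ne0$, and $hk_i\ne h_{\mathrm P}$.
4. The rows $c\Phi_i$, $i\ge0$, span the space of row vectors.

**Remark 1.** Items 1 and 2 say that the loop repeats the pattern along an attracting direction, without grazing a triggering surface. Such periodic traffic is studied in [7], [8]. For $m=1$, item 4 is observability of $(c,M_1)$. All four conditions persist under small changes of the data.

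Put $\mu=|\lambda|^{1/m}$. Assumption 1 gives $\mu^2\le a<1$.

**Problem 1.** Determine how the least number $\Sigma(\varepsilon,r)$ of states of a system bisimilar to $\mathcal S(\varepsilon,r)$ grows as $r\to0$.

## 4 Main result

We begin with the part of [1] that extends to the uncertain loop. We use two standard facts [17, Chapter 7 and Theorem 14.16], with absolute implied constants.

- A formula $\exists w\,\Psi(x,w)$ with $x,w\in\mathbb R^n$, involving at most $D\ge2$ polynomials of degree at most $D$, has a quantifier-free equivalent with $D^{O(n^2)}$ polynomials of degree $D^{O(n)}$.
- A family of $s$ polynomials of degree at most $d$ realizes at most $(O(sd))^n$ sign conditions on $\mathbb R^n$.

**Proposition 1.** *Let $n\ge2$ and let Assumptions 1 and 2 hold. The bisimilarity classes of $\mathcal S(\varepsilon,r)$ are semialgebraic, and for an absolute constant $C$,*

$$\Sigma(\varepsilon,r)\le(\bar k+4)^{n^{CN}}.$$

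*Moreover, a system with at most $(\bar k+1)^{N+1}$ states simulates $\mathcal S(\varepsilon,r)$ and has the same traces.*

*Proof.* Let $\sim_0$ relate all states. Let $x\sim_{j+1}y$ if, for each label, the successors of $x$ and $y$ meet the same $\sim_j$-classes. All states of $\mathcal X_{\mathrm P}$ are bisimilar. By induction, $x\sim_jy$ therefore implies $x\sim y$ whenever all runs from both states are in $\mathcal X_{\mathrm P}$ after $j$ steps. Thus $\sim$ equals $\sim_N$ on $\mathcal X$.

Suppose that $\sim_j$ has at most $D_j$ classes, described by a common family of at most $D_j$ polynomials of degree at most $D_j$. We start with $D_0=\bar k+4$. Having an edge with a given label into a given class is an existential condition on $w$. It involves at most $2D_j$ polynomials of degree at most $2D_j$, and there are at most $(\bar k+1)D_j$ such conditions. The two facts above allow $D_{j+1}=D_j^{O(n^3)}$, which gives the bound.

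For the last claim, take the tree of trace prefixes of length at most $N$. Make the root initial and attach an $h_{\mathrm P}$-loop to each leaf. Relate each prefix to the states reachable along it. Every trace is constantly $h_{\mathrm P}$ after $N$ steps, so this is a simulation and the traces agree. ∎

For the lower bound, let $n\ge2$ and let Assumptions 1–3 hold. We first confine the dynamics to cones around the pattern. Doubling the pattern if necessary, assume $\lambda>0$. Let $\ell$ satisfy $\ell\Phi_m=\lambda\ell$ and $\ell v=1$, and define

$$\ell_i=\mu^i\ell\,\Phi_i^{-1},\qquad c_i=\operatorname{sign}(cv_{i-1})\,c.$$

These sequences are $m$-periodic, and $\ell_iM_i=\mu\ell_{i-1}$.

The map $M_i/\mu$ is an affine bijection from $\{\ell_{i-1}x=1\}$ to $\{\ell_ix=1\}$. Over one period these maps compose to a contraction in a suitable norm, with fixed point $v$. Take a small closed ball around $v$ and its successive images, dilating slightly at each step. This gives cones $\mathcal C_i=\mathcal C_{i+m}$ with compact convex bases and with $M_i\mathcal C_{i-1}\subset\operatorname{int}\mathcal C_i$.

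Choose the cones so narrow that $c_i>0$ and the strict inequalities of Assumption 3.2 hold on $\mathcal C_{i-1}$, and that $x^{\mathsf T}Pv>0$ on $\mathcal C_0$. Fix $\nu\in(0,\mu)$. By compactness, for all sufficiently small $\varepsilon$, all $x\in\mathcal C_{i-1}$ and all $|w|\le\varepsilon$, we have $\kappa(x,w)=k_i$ and

$$\operatorname{Post}_i(x):=\{M_ix+(c_ix)\Gamma_iw:|w|\le\varepsilon\}\subset\{x'\in\operatorname{int}\mathcal C_i:\ \nu\ell_{i-1}x<\ell_ix'<\ell_{i-1}x\}. \tag{2}$$

Since $hk_i\ne h_{\mathrm P}$, two bisimilar states $x,y\in\mathcal C_{i-1}$ are either both inside $\mathcal X_{\mathrm P}$ or both outside it. In the second case,

$$\operatorname{Post}_i(x)\text{ and }\operatorname{Post}_i(y)\text{ meet the same bisimilarity classes.} \tag{3}$$

The first lemma shows that distant bisimilar states are relatively close.

**Lemma 1 (Initial resolution).** *For every sufficiently small $\varepsilon>0$,*

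$$\lim_{R\to\infty}\ \sup\left\{\frac{|y-x|}{|x|}:\ x,y\in\mathcal C_0,\ x\sim y,\ |x|\ge R\right\}=0.$$

*Proof.* For a continuous homogeneous function $g$ on $\mathcal C_i$, let $T_i^+g(x)$ and $T_i^-g(x)$ be its maximum and minimum over $\operatorname{Post}_i(x)$. These operators are monotone and commute with positive scalars. They map rows to rows:

$$T_i^\pm f=fM_i\pm\varepsilon|f\Gamma_i|\,c_i. \tag{4}$$

For $s\in\{+,-\}^J$ with $m\mid J$, put $T^s=T_1^{s_1}\cdots T_J^{s_J}$. Put also $T=T_1^+\cdots T_m^+$. Convergence of positive functions on $\mathcal C_0$ will mean uniform convergence of their ratio to one.

**Step 1: Iterating $T$.** On rows, $Tf$ differs from $f\Phi_m$ by a homogeneous map with Lipschitz constant $O(\varepsilon)$. In particular, $T$ is injective on rows for small $\varepsilon$.

On the hyperplane $\{f:fv=1\}$, the map $f\mapsto f\Phi_m/\lambda$ is a contraction in a suitable norm, with fixed point $\ell$. Fix a closed ball $\mathcal B$ in this hyperplane, centred at $\ell$ and containing the rows $x^{\mathsf T}P/(x^{\mathsf T}Pv)$ for all $x\in\mathcal C_0$. For small $\varepsilon$, the map $f\mapsto Tf/((Tf)v)$ is a contraction of $\mathcal B$ into itself. Its fixed point satisfies

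$$\ell_*=\ell+O(\varepsilon),\qquad T\ell_*=\lambda_*\ell_*,\qquad\lambda_*=\lambda+O(\varepsilon)\in(0,1).$$

In particular, $\ell_*>0$ on $\mathcal C_0$.

Put $\bar T=T/\lambda_*$. Along an orbit of the contraction, the normalizing factors converge geometrically to $\lambda_*$. Hence, for $f$ in the cone generated by $\mathcal B$,

$$\bar T^jf\to\alpha(f)\ell_*, \tag{5}$$

where $\alpha$ is continuous and positive, and the convergence is uniform on compact sets of rows.

On $\mathcal C_0$, the function $\sqrt V$ is the maximum of the rows $x^{\mathsf T}P/\sqrt{V(x)}$, $x\in\mathcal C_0$. Since $T$ commutes with maxima, $\bar T^j\sqrt V\to\alpha_0\ell_*$ for some $\alpha_0>0$.

**Step 2: A spanning family.** Fix a multiple $J$ of $m$ such that $c\Phi_0,\dots,c\Phi_{J-1}$ span. By (4),

$$T^s\ell_*=\ell_*\Phi_J+\varepsilon\sum_{j=1}^Js_j\,|\ell M_J\cdots M_{j+1}\Gamma_j|\,c_j\Phi_{j-1}+O(\varepsilon^2).$$

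All the norms in the sum are nonzero. Subtract the expressions for two words differing only at position $j$, and divide by $\varepsilon$. The result is a fixed nonzero multiple of $c\Phi_{j-1}$, up to $O(\varepsilon)$. Therefore the rows $T^s\ell_*$, $s\in\{+,-\}^J$, span for small $\varepsilon>0$. They are positive on $\mathcal C_0$ and lie in the cone generated by $\mathcal B$. Fix such an $\varepsilon$.

**Step 3: Functions detected by bisimilarity.** Call a positive continuous homogeneous function $g$ on $\mathcal C_i$ a *test* if $g\le1$ on $\mathcal C_i\cap\mathcal X_{\mathrm P}$ and

$$x,y\in\mathcal C_i,\quad x\sim y\quad\Longrightarrow\quad\big(g(x)\le1\iff g(y)\le1\big).$$

The function $\sqrt V$ is a test, and so is the minimum of two tests. The operators $T_i^\pm$ map tests to tests. Outside $\mathcal X_{\mathrm P}$ this follows from (3). Inside, Assumption 1 gives $\operatorname{Post}_i(x)\subset\mathcal X_{\mathrm P}$.

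Call a positive continuous homogeneous function $g$ on $\mathcal C_0$ *available* if, for each $\gamma>0$ and all sufficiently large integers $j$, some test is within a factor $\mathrm e^{\pm\gamma}$ of $\lambda_*^jg$. Available functions are closed under pairwise minima, the operators $T^s$, multiplication by $\lambda_*^{\pm1}$, and limits. By Step 1, $\alpha_0\ell_*$ is available.

Let $\mathcal G$ be the set of $\beta>0$ such that $\beta t\ell_*$ is available whenever $t\ell_*$ is. It is closed in $(0,\infty)$, is closed under products, and contains $\lambda_*^{\pm1}$. It is also closed under inverses. Indeed, by the pigeonhole principle, $1$ is a limit of numbers $\beta^k\lambda_*^i$ with $k\ge1$ and $i\in\mathbb Z$, so $\beta^{-1}$ is a limit of elements of $\mathcal G$. Thus $\mathcal G$ is a closed group.

**Step 4: $\mathcal G=(0,\infty)$.** By Step 2 and $n\ge2$, some $f=T^s\ell_*$ is not proportional to $\ell_*$. Put $\rho=\alpha(f)$ and $f_j=\bar T^jf$. Then $f_j\to\rho\ell_*$, so $\rho\in\mathcal G$. Moreover, $\alpha(f_j)=\rho$, and injectivity of $T$ shows that $f_j$ is not proportional to $\ell_*$.

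The set reached from a given state through a fixed number of the maps $\operatorname{Post}_i$ is compact and convex. This is because it is a projection of the set defined by the convex constraints

$$|\Gamma_i^{-1}(x_i-M_ix_{i-1})|\le\varepsilon c_ix_{i-1}.$$

The minimax theorem and (5) now give, as $k\to\infty$,

$$\bar T^k\min(f_j,\rho\ell_*)=\min_{0\le\sigma\le1}\bar T^k\big(\sigma f_j+(1-\sigma)\rho\ell_*\big)\to\rho_j\ell_*,$$

where $\rho_j=\min_\sigma\alpha(\sigma f_j+(1-\sigma)\rho\ell_*)$. Hence $\rho_j\in\mathcal G$, and continuity of $\alpha$ gives $\rho_j\to\rho$.

We claim that $\rho_j<\rho$. The rows $f_j\Gamma_m$ and $\ell_*\Gamma_m$ are not proportional, so the triangle inequality in (4) is strict. By compactness, for some $\tau>0$,

$$T_m^+(f_j+\rho\ell_*)\le(1-\tau)\big(T_m^+f_j+\rho T_m^+\ell_*\big)\qquad\text{on }\mathcal C_{m-1}.$$

The operators $T_i^+$ are monotone and subadditive. Applying them repeatedly gives $\alpha((f_j+\rho\ell_*)/2)\le(1-\tau)\rho$, which proves the claim.

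The closed group $\mathcal G$ therefore contains numbers $\rho_j/\rho\ne1$ tending to $1$. It must be all of $(0,\infty)$.

**Step 5: Conclusion.** Fix $f=T^s\ell_*$ from Step 2, and $\gamma>0$. Every positive multiple $tf$ is available. Apply the definition to finitely many $t$ whose logarithms are $\gamma$-dense in $[\log\lambda_*,0]$. For every sufficiently small $u>0$, we obtain a test within a factor $\mathrm e^{\pm2\gamma}$ of $uf$.

Let $x\sim y$ in $\mathcal C_0$, with $|x|$ large. The test for $u=\mathrm e^{-3\gamma}/f(x)$ is less than one at $x$, so it is at most one at $y$. The test for $u=\mathrm e^{3\gamma}/f(x)$ exceeds one at both points. Consequently,

$$\mathrm e^{-5\gamma}\le f(y)/f(x)\le\mathrm e^{5\gamma}.$$

These finitely many rows $f$ span, and $\gamma$ is arbitrary. The lemma follows. ∎

In suitable coordinates, the sets $\operatorname{Post}_i(x)$ are balls. The next lemma shows that the list of small sets met by a ball locates its centre much more precisely than the size of those sets.

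**Lemma 2 (Refinement).** *Let $n\ge2$, let $b$ be a row with $|b|\le1/(4\sqrt n)$, and put $\mathbb B(z)=\{q:|q-z|\le bz\}$. Let $Z$ be a compact set on which $bz>0$. Let $\Omega$ be a bounded open set containing $\mathbb B(z)$ for all $z\in Z$. There are $C,\delta_*>0$ with the following property.*

*Let $0<\eta\le\delta\le\delta_*$, and let $\mathcal D$ be a finite family of disjoint Borel sets of diameter at most $\delta$. Then, for all $z\in Z$ outside a set of volume at most*

$$C\Big(\delta^n/\eta+\delta^{1/2}+\operatorname{vol}\big(\Omega\setminus\textstyle\bigcup\mathcal D\big)^{3/2}\Big), \tag{6}$$

*the following holds: if $\mathbb B(\tilde z)$ meets every member of $\mathcal D$ that $\mathbb B(z)$ meets, then $|\tilde z-z|\le4\sqrt n\,\eta$.*

*Proof.* Write $\varphi(z,q)=|z-q|-bz$ and $u(z,q)=(z-q)/|z-q|$.

**Step 1: Reduction to one direction.** Say that $z$ is *blocked* in a unit direction $e$ if some $D\in\mathcal D$ meets $\mathbb B(z)$ and satisfies

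$$\varphi(z,q)\ge-2\eta,\qquad|u(z,q)-e|\le\frac1{4\sqrt n}\qquad\text{for all }q\in D.$$

Suppose that $z$ is blocked in all $2n$ signed coordinate directions, and let $\tilde z$ be as in the statement. Choose such a direction with $e\cdot(\tilde z-z)\ge|\tilde z-z|/\sqrt n$. Take $q\in D\cap\mathbb B(\tilde z)$ for the corresponding $D$. Then

$$\frac{3|\tilde z-z|}{4\sqrt n}\le u(z,q)\cdot(\tilde z-z)\le|\tilde z-q|-|z-q|\le b(\tilde z-z)+2\eta,$$

so $|\tilde z-z|\le4\sqrt n\,\eta$.

By compactness, it now suffices to bound by (6) the volume of the points near a given $z_0\in Z$ that are not blocked in a given direction. Rotate this direction to $e_n$, and write $z=(y,t)\in\mathbb R^{n-1}\times\mathbb R$.

**Step 2: Graphs.** Put $p_0=z_0-(bz_0)e_n$. By the implicit function theorem, there are a cylinder $Y\times I$ around $z_0$, with $Y$ a ball, and a ball $U'\subset\Omega$ centred at $p_0$, such that on $Y\times I\times U'$:

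- $|u-e_n|\le1/(4\sqrt n)$, and hence $1/2\le\partial_t\varphi\le2$;
- the equation $\varphi=0$ is equivalent to $t=H(y,q)$, where $H$ takes values in $I$ and is smooth with bounded derivatives.

Let $U$ be the ball concentric with $U'$ of half the radius, and take $\delta_*$ smaller than the radius of $U$. For $p\in U$, let $D_p$ be the member of $\mathcal D$ containing $p$. Let $E$ be the set of $p\in U$ for which there is none, and put $D_p=\{p\}$ for those points. Define

$$H_p(y)=\sup_{q\in D_p}H(y,q).$$

The function $H_p-H(\cdot,p)$ is a supremum of functions whose absolute values and Lipschitz constants are at most $C_0\delta$, for a constant $C_0\ge1$. It satisfies the same bounds. Put $\Delta=2C_0\delta$.

For $z\in Y\times I$, the bounds on $\partial_t\varphi$ give

$$p\in U\setminus E,\quad-\eta<t-H_p(y)<0\quad\Longrightarrow\quad z\text{ is blocked by }D_p. \tag{7}$$

Indeed, some $q\in D_p$ has $t<H(y,q)$, while all $q\in D_p$ have $t>H(y,q)-\eta$.

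**Step 3: Transversality.** On the graph of $H(\cdot,q)$, the gradient $u-b^{\mathsf T}$ is a positive multiple of $(-\nabla_yH,1)$. Since $|b|<1$, the ray from $b^{\mathsf T}$ in this direction meets the unit sphere exactly once, and transversally. Thus $u$, and hence $q=z-(bz)u$, are smooth functions of $(y,H,\nabla_yH)$.

For distinct $p,q\in U$, put

$$d=|p-q|,\qquad f=H(\cdot,p)-H(\cdot,q),\qquad F=H_p-H_q.$$

We conclude that $|f|+|\nabla f|\ge d/C_1$ on $Y$. Also, $f$ and its first two derivatives are $O(d)$.

Let $\chi\ge0$ be smooth and compactly supported in $Y$. Let $g$ be continuous and supported in $[-2\Delta,2\Delta]$. We claim that, for $d\ge C_2\delta$ with $C_2$ large,

$$\int\chi\,|g(F)|\,dy\le\frac{C\|g\|_1}{d}, \tag{8}$$

$$\left|\int\chi\,g(F)\,dy\right|\le\frac{C\|g\|_1\,\delta}{d^2}\qquad\text{if }\int g=0. \tag{9}$$

Take a smooth cutoff $\omega$ equal to one on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. The vector field

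$$X=\chi\,\omega(C_1f/d)\,\frac{\nabla f}{|\nabla f|^2}$$

satisfies $|X|\le C\chi/d$ and $|\operatorname{div}X|\le C/d$. Where $|F|\le2\Delta$, the cutoff equals one, and $X\cdot\nabla F=\chi\,(1+O(\delta/d))$ almost everywhere. If $\hat g$ is the primitive of $g$ that vanishes at $-\infty$, integration by parts gives

$$\int g(F)\,X\cdot\nabla F\,dy=-\int\hat g(F)\operatorname{div}X\,dy. \tag{10}$$

Applying (10) to $|g|$ proves (8).

If $\int g=0$, then $\hat g$ is supported in $[-2\Delta,2\Delta]$ and $\|\hat g\|_1\le4\Delta\|g\|_1$. Apply (8) to $\hat g$, with a cutoff equal to one on the support of $\chi$. This bounds the right side of (10) by $C\|g\|_1\delta/d^2$. By (8), replacing $X\cdot\nabla F$ by $\chi$ on the left costs at most the same amount. This proves (9).

**Step 4: Thin and thick shells.** Choose $\chi$ equal to one near the horizontal coordinate of $z_0$. Put

$$\psi_0=\eta^{-1}\mathbf 1_{(-\eta,0)},\qquad\psi_1=(2\Delta)^{-1}\mathbf 1_{(-\Delta,\Delta)},\qquad S_\psi^W(y,t)=\int_W\psi(t-H_p(y))\,dp.$$

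With $g(s)=\int\psi(t)\psi(t+s)\,dt$, Fubini's theorem gives

$$\|S_\psi^W\|^2:=\iint\chi\,(S_\psi^W)^2\,dt\,dy=\int_W\int_W\int\chi\,g(H_p-H_q)\,dy\,dp\,dq.$$

For $\psi=\psi_0$ or $\psi=\psi_1-\psi_0$, we have $\|g\|_1\le4$ and $|g|\le2/\eta$. In the second case, also $\int g=0$. The pairs with $d<C_2\delta$ contribute at most $C\delta^n/\eta$. Apply (8) or (9) to the other pairs, using $\delta/d^2\le\delta^{1/2}d^{-3/2}$. Since $n\ge2$,

$$\|S_{\psi_0}^E\|^2\le C\big(\delta^n/\eta+\operatorname{vol}(E)^{3/2}\big),\qquad\|S_{\psi_1-\psi_0}^U\|^2\le C\big(\delta^n/\eta+\delta^{1/2}\big). \tag{11}$$

For the first bound we used $\int_E|p-q|^{-1}dq\le C\operatorname{vol}(E)^{1-1/n}$.

For $z$ in a fixed small neighbourhood of $z_0$, the sphere $\partial\mathbb B(z)$ passes near the centre of $U$. The points $p\in U$ with $|\varphi(z,p)|<\Delta/4$ therefore have volume at least $\Delta/C$. They satisfy $|t-H_p(y)|<\Delta$, so $S_{\psi_1}^U(z)\ge1/C$.

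If such a $z$ is not blocked, (7) gives $S_{\psi_0}^U(z)=S_{\psi_0}^E(z)$. Hence

$$1/C\le S_{\psi_1-\psi_0}^U(z)+S_{\psi_0}^E(z).$$

Chebyshev's inequality and (11) bound the volume of these points by (6). ∎

We can now answer Problem 1. Let

$$L(r)=\frac{\log r}{2\log\mu}.$$

Up to a bounded error, this is the number of samples in which the nominal pattern contracts $V$ by the factor $r$.

**Theorem 1.** *Let $n\ge2$ and let Assumptions 1–3 hold. For every $\theta\in(0,1)$ there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently small $r$ (depending on $\varepsilon$),*

$$\Sigma(\varepsilon,r)\ge2^{\,n^{\theta L(r)}}.$$

*In particular, $\log\log\Sigma(\varepsilon,r)$ is bounded above and below by positive multiples of $N$ as $r\to0$.*

*Proof.* Choose $\nu<\mu$ with $\log\mu/\log\nu>\theta$. Choose $\varepsilon_0$ so that (2) and Lemma 1 hold, and so that the rows $b_i=\varepsilon c_iM_i^{-1}\Gamma_i$ have norm at most $1/(4\sqrt n)$. Fix $\varepsilon\in(0,\varepsilon_0]$. Constants may now depend on $\varepsilon$.

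Put $Z_i=\{x\in\mathcal C_i:1\le\ell_ix\le2\}$. A *cell* of $\mathcal C_i$ is its intersection with a bisimilarity class. By Proposition 1, each bounded set meets finitely many cells, and bounded cells are semialgebraic. For a number $\gamma>0$ to be chosen, consider the statement

> $\Pi(i,\delta,R)$: for every $t\ge R$, the cells of $\mathcal C_i$ of diameter at most $\delta t$ cover $tZ_i$, except for a set of volume at most $\gamma t^n$.

**Step 1: One sample.** We show that $\gamma$ and $C_*\ge1$ can be chosen so that, for all small $\delta$ and large $R$,

$$\Pi(i,\delta,R)\quad\Longrightarrow\quad\Pi(i-1,C_*\delta^n,R/\nu). \tag{12}$$

Let $t\ge R/\nu$. For large $R$, the set $tZ_{i-1}$ misses $\mathcal X_{\mathrm P}$. Use the coordinates $z=\Gamma_i^{-1}M_ix/t$ for states and $q=\Gamma_i^{-1}x'/t$ for successors. Then $\operatorname{Post}_i(x)$ becomes $\mathbb B(z)$ with $b=b_i$. By (2), Lemma 2 applies to

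$$Z=\Gamma_i^{-1}M_iZ_{i-1},\qquad\Omega=\Gamma_i^{-1}\{x'\in\operatorname{int}\mathcal C_i:\nu<\ell_ix'<2\}.$$

Neither set depends on $t$.

Let $\mathcal D$ consist of the images, in the coordinates $q$, of the cells of $\mathcal C_i$ of diameter at most $\delta t$ that meet $t\Gamma_i\Omega$. These images have diameter at most $C\delta$. A bounded number of sets $t'Z_i$ with $\nu t\le t'\le t$ cover $t\Gamma_i\Omega$. Hence $\Pi(i,\delta,R)$ gives $\operatorname{vol}(\Omega\setminus\bigcup\mathcal D)\le C\gamma$.

Let $0<\eta\le\delta$. By (3) and Lemma 2, the cell of $x\in tZ_{i-1}$ has diameter at most $C\eta t$, except for $x$ in a set of volume at most

$$C_3\big(\delta^n/\eta+\delta^{1/2}+\gamma^{3/2}\big)t^n.$$

The constants are independent of $\gamma,\delta,\eta,t$ and can be taken common to all $m$ phases. Fix $\gamma$ with

$$C_3\gamma^{1/2}\le\tfrac13,\qquad\gamma\le\tfrac12\min_i\operatorname{vol}Z_i,$$

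and put $\eta=3C_3\delta^n/\gamma$. For small $\delta$, we have $\eta\le\delta$ and $C_3\delta^{1/2}\le\gamma/3$. This proves (12).

**Step 2: Iteration.** Fix $\delta_0$ small enough for (12), with $C_*\delta_0\le1/2$. Lemma 1 gives $\Pi(0,\delta_0,R)$ for some large $R$.

Put $\delta_{j+1}=C_*\delta_j^n$. This sequence decreases and satisfies $C_*\delta_{j+1}\le(C_*\delta_j)^n$, so $\delta_j\le2^{-n^j}$. Reading the phase modulo $m$, (12) gives $\Pi(-j,\delta_j,R\nu^{-j})$ for all $j$.

At $t=R\nu^{-j}$, cells of diameter at most $\delta_jt$ cover at least half of $tZ_{-j}$. This set therefore meets at least

$$\delta_j^{-n}/C\ge2^{n^{j+1}}/C$$

bisimilarity classes. It lies in $\mathcal X$ whenever $C\nu^{-2j}\le1/r$. We can thus take $j=\log r/(2\log\nu)-O(1)$, which exceeds $\theta L(r)+1$ for small $r$. The lower bound follows. Proposition 1 gives the last assertion. ∎

**Remark 2.** The restriction $n\ge2$ is necessary. For $n=1$, the successors of $x\neq0$ with a given label, in either phase, are $x$ times a fixed finite union of intervals. Each refinement in Proposition 1 only divides existing breakpoints by endpoints of these intervals. Since multiplication commutes, there are only polynomially many breakpoints after $N$ steps.

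### 4.1 Derived results for the relative threshold rule

The jump in size already occurs for the triggering rule of [2], with two inter-event times and very simple nominal traffic.

**Corollary 1.** *Put $N_0=\lceil\log_{0.64}r\rceil$. For every $n\ge2$, there is a loop with $\bar k=2$ and triggering rule $|\xi(t)-\xi(t_i)|>|\xi(t)|/2$, satisfying Assumptions 1–3, such that*

$$\Sigma(0,r)\le\tfrac12(N_0+1)(N_0+2).$$

*For the same loop, every $\theta\in(0,1)$, every sufficiently small $\varepsilon>0$ and all sufficiently small $r$ (depending on $\varepsilon$),*

$$2^{\,n^{\theta N_0}}\le\Sigma(\varepsilon,r)\le2^{\,n^{CN_0}},$$

*where $C$ is an absolute constant.*

*Proof.* Let $W$ be symmetric with eigenvalues $0.1=l_1<\dots<l_n=0.4$, and with no eigenvector orthogonal to $e_1$. Take

$$A=0,\quad B=P=I,\quad K=-W,\quad c=e_1^{\mathsf T}K,\quad h=1,\quad h_{\mathrm P}=3.$$

Then $M(k)=I-kW$ and $\Gamma(k)=kI$. In orthonormal eigenvector coordinates,

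$$\Theta_1(x,0)=\sum_i\pi(l_i)x_i^2,\qquad\pi(l)=l^2-\tfrac14(1-l)^2.$$

On $[0.1,0.4]$, convexity gives $(1-l)^2+\pi(l)\le0.6175$. Thus a nominal step with $\kappa=1$ contracts $V$ by at least that factor. A step with $\kappa=2$ contracts it by at least $0.64$. The uncertainty changes the forms involved by $O(\varepsilon)|x|^2$, so Assumption 1 holds with $a=0.64+O(\bar\varepsilon)$. Assumption 2 holds for small $\bar\varepsilon$, because $I-3W$ has norm $0.7$.

The constant pattern $k_1=2$, with $v$ the eigenvector for $l_1$, satisfies Assumption 3 with $\mu=0.8$. Indeed, $\pi(0.1)<0$, and $M(2)$ has distinct positive eigenvalues, none of whose eigenvectors is annihilated by $c$. Theorem 1 and Proposition 1 give the bounds for $\varepsilon>0$.

For $\varepsilon=0$, note that $\pi$ changes sign at $1/3$. Hence $(1-2l)^2\pi(l)\le\pi(l)/9$ on $[0.1,0.4]$, and

$$\Theta_1(M(2)x,0)\le\Theta_1(x,0)/9.$$

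An inter-event time $2$ is therefore never followed by $1$. Every trace has the form $1^i2^j333\ldots$ with $i+j\le N_0$. The nominal system is deterministic, so its bisimilarity classes correspond to its traces. Counting these gives the first bound. ∎

## 5 Numerical results

We check the assumptions for the plant, gain and Lyapunov function used in [1]:

$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}1&-4\end{bmatrix},\quad P=\begin{bmatrix}1&0.25\\0.25&1\end{bmatrix}.$$

As there, $h=0.1$ and $h_{\mathrm P}=0.4$. We take $c=K$, so the uncertainty is in $B$. The triggering rule differs from that of [1]. We set $\bar k=5$ and trigger when $V(\zeta)>0.96\,V(\xi(t_i))$, where $\zeta$ is the nominal prediction of the state at the next check.

With $d=\mathrm e^{kh}-1$,

$$M(k)=\begin{bmatrix}1-d^2/2&d(1-d)\\-d(1+d)&(1+d)(1-2d)\end{bmatrix}.$$

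The two matrices

$$0.96P-M(1)^{\mathsf T}PM(1)\approx\begin{bmatrix}0.0153&0.0336\\0.0336&0.1485\end{bmatrix},\qquad P-M(4)^{\mathsf T}PM(4)\approx\begin{bmatrix}0.0114&0.0887\\0.0887&0.9339\end{bmatrix}$$

are positive definite. The first controls steps with $\kappa=1$. For $\kappa\ge2$, the rule did not fire at the preceding check, and the prediction error is $O(\varepsilon)|x|$. Thus Assumption 1 holds with $a=0.97$ for small $\bar\varepsilon$. The second matrix gives Assumption 2.

The matrix $M(5)$ has eigenvalues approximately $0.557$ and $-0.258$, with dominant eigenvector $v\approx(1,-1.021)^{\mathsf T}$. For $k=2,3,4,5$, the ratios $V(M(k)v)/V(v)$ are approximately $0.77$, $0.63$, $0.48$ and $0.31$. All are below $0.96$, so $v$ follows the constant pattern $5$ with strict inequalities.

Finally, $Kv\approx5.09$, and $KM(5)\approx[5.07\;\;2.19]$ is independent of $K$. The matrix $\Gamma(5)$ is invertible because $A$ has real eigenvalues. Hence Assumption 3 holds.

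Here $2^{L(r)}\approx r^{-0.592}$. By Theorem 1, for every sufficiently small $\varepsilon>0$, every bisimilar traffic model has at least $2^{1/\sqrt r}$ states once $r$ is small enough. The model of Proposition 1 with the same traces has size polynomial in $1/r$.

## 6 Conclusions

The existence theorem of [1] extends to loops with norm-bounded rank-one uncertainty and robust Lyapunov conditions. Its singly exponential size bound does not. For $n\ge2$, a nondegenerate, observable, attracting sampling pattern forces doubly exponential size at every sufficiently small positive uncertainty level. No better algorithm or choice of abstract states can avoid this, whereas asking only for a simulation with the same traces does.

We have not matched the constants in the top exponent or made the threshold on $r$ explicit. Loops without an attracting pattern, and disturbances that do not scale with the state, remain to be studied.
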